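# Approximate Minimum-violation Planning without the Product of the Rule Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-violation planning over $T$ steps in a finite Kripke structure, subject to $k$ rules given by automata with at most $m$ states each. The standard method uses a product automaton with up to $m^k$ states. We replace it by a random sample of short pieces of the trace. Suppose that violation is measured by edit distance and that the rules form $N$ weighted classes. For fixed $m$, $N$ and $\varepsilon$, we compute in time polynomial in $k$, $T$ and the structure a strategy whose expected normalized cost is within $\varepsilon T$ of optimal. The environment may be stochastic and adversarial. The degree of the polynomial is $O(m(m+\log N)/\varepsilon^2)$, and its dependence on $\varepsilon$ is optimal under Gap-ETH. For the erasure-based *level of unsafety*, we classify all stutter-invariant regular rule templates. Invariants can be handled exactly. Other templates closed under erasure are NP-hard but admit our approximation scheme. All remaining templates are NP-hard to approximate within $\varepsilon T$ for some $\varepsilon>0$.

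## I. Introduction

A vehicle in a city is subject to a long list of rules, attached to its lanes, crossings and restricted zones. Each rule is simple, but many of them refer to the past, and they cannot always be obeyed together. A useful planner must therefore minimize violations, and its running time must scale with the length of the list.

Tůmová et al. [2] and Reyes Castro et al. [1] measure violation by the *level of unsafety*: the amount of time that must be erased from a trace before it satisfies a rule. The algorithm of [1] samples a Kripke structure from the dynamics and searches its product with all the rule automata. Sampling removes the need to abstract the dynamics, but the product is exponential in the number of rules. This is the usual state explosion of automata-based synthesis. Even deciding whether a list of automata accepts a common word is PSPACE-complete [3].

Wongpiromsarn et al. [4] identify this cost as the obstacle to real-time replanning. They remove it for rules that constrain only the current and the next label, with violation defined as a sum of transition costs. More recent work addresses lexicographic signal temporal logic specifications [5], approximate search under rulebooks [6], and Pareto-optimal kinodynamic planning [7]. We know of no earlier near-optimality guarantee for general finite-state rules with a running time polynomial in their number.

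In this paper, we show that sampling can also replace the product automaton. A randomized monitor retains a bounded number of short pieces of the trace, and all rules are evaluated on this one sample. Our results are as follows.

1. For arbitrary finite-state rules with violation measured by edit distance, planning on the monitor loses at most $\varepsilon T$ in expectation, when each class of rules has total weight at most one. The time is polynomial in the horizon $T$, the structure and the number of rules, provided that $\varepsilon$, the size of each automaton and the number of classes are fixed. This includes feedback synthesis in turn-based stochastic games (Thm. 11).
2. For the level of unsafety of [1] and a stutter-invariant regular rule template, such a scheme exists if and only if the template is closed under erasure, unless $\mathrm P=\mathrm{NP}$ (Thm. 14).
3. Under the gap exponential time hypothesis (Gap-ETH), the exponent $1/\varepsilon^2$ is optimal for every template in this tractable class other than an invariant. The logarithmic dependence on the number of classes is also necessary (Thms. 14 and 16).

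Several ingredients come from other areas. Chains of strongly connected components are used in testing regular languages [8] and in studying their repair costs [9]. Statistics of short factors yield approximate equivalence tests for automata under edit distance with moves [10]. Enumerating small samples is a standard route to additive approximation schemes [11]. The robustness of sampling against adaptive adversaries is due to [12], [13], and Lem. 10 is a weighted version of that principle. We allocate samples across scales as in multilevel Monte Carlo [14]. Our lower bounds group clauses as in [15], [16].

Sec. II fixes notation and Sec. III states the problems. Sec. IV describes the algorithm, and Sec. V proves the upper and lower bounds. Sec. VI applies them to rules of the road.

## II. Preliminaries

### A. Kripke Structures

**Definition 1 (Kripke Structure).** A Kripke structure $\mathcal K$ consists of a finite set of states $S$, an initial state $s_0$, a transition relation in which every state has a successor, and a labeling $\mathcal L:S\to\Sigma\cup\{\bot\}$. At each state, the successor is chosen by one of three parties: the controller, the environment, or chance with given rational probabilities. The structure is *deterministic* if the controller makes every choice.

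Here $\Sigma$ contains only labels that occur, so $|\Sigma|\le|S|$ however many atomic propositions there are. The symbol $\bot$ is a blank that all rules ignore. A *trace* is a path $r=s_0,\dots,s_T$. Its *word* $w(r)$ is $\mathcal L(s_1)\cdots\mathcal L(s_T)$ with blanks removed. Each step takes one unit of time. Both players observe the trace, and their strategies may use memory and randomness.

### B. Finite Automata

A *rule* is a non-deterministic finite automaton $\mathcal A$ over $\Sigma$, with language $L(\mathcal A)$. As in [1], every rule accepts the empty word.

**Definition 2 (Classes of Rules).** A language $L$ is

- *stutter-invariant* if $uxv\in L\iff uxxv\in L$ for all words $u,v$ and letters $x$;
- *hereditary*, or closed under erasure, if it contains every subsequence of each of its words;
- an *invariant* if $L=\Gamma^*$ for some set of letters $\Gamma$.

### C. Level of Unsafety

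**Definition 3 (Level of Unsafety and Edit Level).** The level of unsafety $\lambda(w,L)$ is the least number of letters whose erasure turns $w$ into a word of $L$. The edit level $d(w,L)$ is the least number of erasures, insertions and substitutions that do so.

For one word and one automaton, both are computable by a shortest path search [18]. In [1], an erased letter is weighted by its duration. For stutter-invariant rules and positive integer durations, this amounts to subdividing transitions into unit steps: if one copy of a letter is kept, all its copies can be kept.

**Lemma 4.** *We have $d(w,L)\le\lambda(w,L)\le|w|$. If $L$ is hereditary, then $d(w,L)=\lambda(w,L)$.*

*Proof.* The inequalities are immediate. The letters left untouched by an optimal edit form a subsequence of a word of $L$. If $L$ is hereditary, it suffices to erase the others, and there are at most $d(w,L)$ of them. ∎

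## III. Problem Formulation

Let $\mathcal A_1,\dots,\mathcal A_k$ be rules with at most $m$ states each, and write $d_i(r)=d(w(r),L(\mathcal A_i))$. There are $N$ classes. Class $j$ has rational weights $\varpi_{ji}\ge0$ with $\sum_i\varpi_{ji}\le1$, and its violation is
$$\Lambda_j(r)=\sum_{i=1}^k\varpi_{ji}\,d_i(r).$$
The cost of a trace is
$$J(r)=c(r)+\Phi\big(\Lambda_1(r),\dots,\Lambda_N(r)\big).$$
The term $c(r)$ is a sum of transition costs and a terminal cost, each a non-negative rational or $+\infty$. The function $\Phi$ is 1-Lipschitz in the maximum norm, and it maps rational vectors to rationals in polynomial time. Examples are a weighted average, and the largest excess $\max_j(\Lambda_j-\beta_j)$ over given budgets $\beta_j$.

**Problem 5.** Given these data and a horizon $T$, find a controller strategy that minimizes the worst-case expected cost. Its value is
$$V=\min_{\text{controller}}\ \max_{\text{environment}}\ \mathbb E\,J(r).$$

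We assume that $V$ is finite. The input size $|I|$ counts $T$ in unary.

A *reachability instance* has a deterministic structure and a set of goal states. Its only blank state is an absorbing state that can be entered from the goal. The terminal cost is zero on this state and on the goal, and infinite elsewhere. A trace is *feasible* if its terminal cost is zero, and its duration is $|w(r)|$.

**Problem 6 ($\mathrm{MV}(L)$).** Fix a *template*, that is, a stutter-invariant regular language $L\subseteq\Theta^*$ containing the empty word. Given a reachability instance with horizon $T$ and maps $\pi_1,\dots,\pi_k:\Sigma\to\Theta$, minimize
$$\frac1k\sum_{i=1}^k\lambda\big(\pi_i(w(r)),L\big)$$
over feasible traces.

Thus Prob. 6 applies one kind of rule to $k$ different choices of regions.

Feedback introduces a difficulty besides the size of the product, because erasures are chosen in hindsight. Let $L=\mathtt a^*\cup\mathtt b^*$, and let the word be $\mathtt a^D$ or $\mathtt a^D\mathtt b^{2D}$ with equal probability. The expected level of unsafety is $D/2$. A controller that resolves erasures as it moves through a product automaton is charged at least $D$ in expectation. The algorithm below approximates the hindsight cost.

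## IV. Algorithm

We first express the edit level, up to a small error, as a minimum of sums over blocks of the trace. We then sample the terms of these sums.

Fix $0<\varepsilon\le1/2$. Let $\mu=\max\{m,\lceil\ln N\rceil\}$, and let $H$ be the least integer with $2^H\ge3000/\varepsilon$. For each *scale* $h=0,\dots,H$, define a block length and a capacity by
$$\ell_h=m2^h,\qquad n_h=\mu\,2^{2H-\lfloor3h/2\rfloor}.$$
The total length of the stored blocks will be at most
$$W=\sum_{h=0}^H\ell_hn_h\le5m\mu4^H=O(m\mu/\varepsilon^2).\tag{1}$$

If $T\le W$, the monitor stores the whole word and the problem is solved exactly. Assume from now on that $T>W$. Append idle blank steps of zero cost until the horizon $T'$ is a multiple of $\ell_H$. Then $T'\le2T$.

At scale $h$, cut the label sequence, blanks included, into $B_h=T'/\ell_h$ consecutive *blocks* of length $\ell_h$. Since $B_h\ge n_h$, the integer $b_h=\lceil B_h/n_h\rceil$ satisfies
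$$B_h\le n_hb_h,\qquad m\,b_h\le\frac{2T'2^{-h}}{n_h}.\tag{2}$$

### A. Decomposition of a Rule

Consider a rule $\mathcal A$, and remove all states that lie on no accepting run. Call its strongly connected components *phases*. Write $P\preceq P'$ if $P'$ is reachable from $P$.

**Definition 7 (Phase Costs).** Let $e_P(y)$ be the edit distance from $y$, with blanks removed, to the set of words that label paths inside $P$. The empty path is allowed. For a block $y$ of scale $0$, put $\delta_P(y)=e_P(y)$. For a longer block with halves $y',y''$, put
$$\delta_P(y)=e_P(y)-e_P(y')-e_P(y'').$$

**Definition 8 (Chain Cost).** For a list of blocks $y_1,\dots,y_p$ with weights $\omega_1,\dots,\omega_p\ge0$, the chain cost is
$$\min_{P_1\preceq\dots\preceq P_p}\ \sum_{t=1}^p\omega_t\,\delta_{P_t}(y_t).$$
The empty list has cost zero.

Both costs are computable in polynomial time by dynamic programming. A chain on a sublist extends to the whole list by repeating phases. Removing an entry therefore has the same effect as setting its weight to zero.

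The *full list* contains the blocks of all scales, each with weight one. It is ordered by ending time, with ties ordered by increasing scale.

**Lemma 9.** *Every block satisfies $0\le\delta_P(y)\le m$. If $G$ is the chain cost of the full list of a trace $r$, then*
$$\big|d(w(r),L(\mathcal A))-G\big|\le3\,T'2^{-H}.$$

*Proof.* At scale $0$, we have $0\le e_P(y)\le|y|=m$. An optimal edit of $y'y''$ splits into edits of the two halves, so $\delta_P(y'y'')\ge0$. Two paths inside $P$ can be joined by inserting fewer than $m$ letters, so $\delta_P(y'y'')\le m$.

Write $B=B_H$, $\ell=\ell_H$ and $d=d(w(r),L(\mathcal A))$. Let $z_1,\dots,z_B$ be the blocks of scale $H$, and put
$$F=\min_{P_1\preceq\dots\preceq P_B}\ \sum_te_{P_t}(z_t).$$

Take paths that attain $F$. We can join the initial state, these $B$ paths in order, and an accepting state by $B+1$ paths of length less than $m$. Inserting their labels gives $d\le F+m(B+1)$.

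Conversely, an optimal edit turns $z_1,\dots,z_B$ into words $v_1,\dots,v_B$ whose concatenation has an accepting run. Let $P_t$ be the phase in which this run starts reading $v_t$. These phases form a chain. For all but at most $m-1$ indices $t$, the run stays in $P_t$ while reading $v_t$, so $e_{P_t}(z_t)$ is at most the number of edits made in $z_t$. For the other indices, it is at most $\ell$. Hence $F\le d+m\ell$.

The blocks contained in $z_t$ are consecutive in the full list. If they all receive phase $P$, their costs telescope to $e_P(z_t)$. Thus $G\le F$. A chain on the full list is non-constant inside at most $m-1$ of the $z_t$. Reset it inside each of these to its first value there. The result is still a chain, and each reset adds at most $\ell$ because all $\delta_P$ are non-negative. Hence $F\le G+m\ell$.

Together, these bounds give $|d-G|\le mB+m+m\ell$. Here $m\le mB=T'2^{-H}$, and $m\ell=m^22^H\le\ell_0n_02^{-H}\le T'2^{-H}$. ∎

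The bound on $\delta_P$ does not grow with the block length. Long blocks can therefore be sampled sparingly, which keeps $W$ of order $1/\varepsilon^2$.

### B. Sampling Monitor

The algorithm uses three procedures.

*1) Sampling:* When a block of scale $h$ ends, the monitor selects it with probability $1/b_h$. It stores the first $n_h$ selected blocks of that scale. Each coin is tossed only after its block is complete, so neither player can tailor a block to its own coin.

*2) Estimating:* The estimate $\hat d_i$ is the chain cost, for rule $i$, of the stored list. Put $\hat\Lambda_j=\sum_i\varpi_{ji}\hat d_i$ and $\hat J=c(r)+\Phi(\hat\Lambda_1,\dots,\hat\Lambda_N)$.

*3) Planning:* The game with cost $\hat J$ is solved by backward induction. The coins of the monitor are chance moves in this game.

> **Algorithm 1: Update monitor** (time $t$, new label $x$)
> 1. Append $x$ to a buffer that holds the last $\ell_H$ labels.
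> 2. For $h=0,\dots,H$ such that $\ell_h$ divides $t$, toss a coin with success probability $1/b_h$. On success, if fewer than $n_h$ blocks of scale $h$ are stored, append the last $\ell_h$ labels to the stored list as a block of weight $b_h$.

> **Algorithm 2: Plan**
> 1. Form the game whose positions are triples (time, state of $\mathcal K$, monitor content), with the costs $c$.
> 2. At each position of time $T'$, compute $\hat d_1,\dots,\hat d_k$ one rule at a time, and charge $\Phi(\hat\Lambda_1,\dots,\hat\Lambda_N)$.
> 3. Return the value $\hat V$ and an optimal controller strategy.

To execute the strategy, the controller runs Alg. 1 alongside the system. The monitor depends on $m$, $N$, $\varepsilon$ and $T$, but not otherwise on the rules.

## V. Analysis

### A. Near-optimality and Complexity

For a random vector $Z=(Z_1,\dots,Z_k)$, define
$$\|Z\|=\mathbb E\,\max_{j\le N}\sum_i\varpi_{ji}|Z_i|.$$
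This is a seminorm, and it is monotone in each $|Z_i|$. The next lemma bounds the sampling error at one scale, independently of the number of rules and the horizon.

**Lemma 10.** *Let $R\ge0$ and $b\ge1$ be integers, $n=\mu2^R$ and $B\le nb$. Let $\xi_1,\dots,\xi_B\in\{0,1\}$ be coins tossed in order, each with mean $1/b$ and independent of everything preceding it. For $i\le k$, $q\le\mu$ and $t\le B$, let $u_{i,q,t}\in[0,1]$ be determined before $\xi_t$ is tossed. Put*
$$X_i(\varphi)=\sum_t(\xi_t-1/b)\,u_{i,\varphi(t),t},\qquad Y_i=\max_\varphi|X_i(\varphi)|,$$
*where $\varphi$ ranges over the non-decreasing maps from $\{1,\dots,B\}$ to $\{1,\dots,\mu\}$. Then $\|Y\|\le54\sqrt{\mu n}$.*

*Proof.* By adding coins with $u=0$, we may assume that $B=nb$.

*A maximal inequality.* Call $X=\sum_t(\xi_t-1/b)g_t$ a *$v$-sum* if each $g_t\in[-1,1]$ is determined before $\xi_t$, and $g_t=0$ outside a fixed set of at most $vb$ indices. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\mathbb Ee^{\theta X}\le e^{\theta^2v}$ for $|\theta|\le1$.

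Fix an integer $0\le\nu\le R$ and let $v=n2^{-\nu}$. Suppose that each $Z_i$ is the largest absolute value in a fixed family of at most $e^{\mu(\nu+2)}$ $v$-sums. For $0<\theta\le1$,
$$\mathbb Ee^{\theta Z_i}\le2e^{\mu(\nu+2)+\theta^2v}.$$
By convexity, the same bound holds with $\sum_i\varpi_{ji}Z_i$ in place of $Z_i$. Sum over the $N$ classes, apply Jensen's inequality, and use $\ln(2N)\le2\mu$. This gives
$$\|Z\|\le\mu(\nu+4)/\theta+\theta v.$$
The choice $\theta=\sqrt{\mu/v}\le1$ yields
$$\|Z\|\le2(\nu+4)\,2^{-\nu/2}\sqrt{\mu n}.\tag{3}$$

*Chaining.* At depth $\nu$, divide $\{1,\dots,B\}$ into $\mu2^\nu$ equal intervals. Let $\varphi_\nu$ be constant on each interval, with the value that $\varphi$ takes at its first index. The number of possible maps $\varphi_\nu$ is at most
$$\binom{\mu2^\nu+\mu}{\mu}\le\big(e(2^\nu+1)\big)^\mu\le e^{\mu(\nu+2)}.$$

The variable $X_i(\varphi_0)$ is an $n$-sum. For $\nu\ge1$, the map $\varphi_\nu$ determines $\varphi_{\nu-1}$. The two differ on fewer than $\mu$ intervals of depth $\nu$, because $\varphi$ has fewer than $\mu$ jumps. Hence $X_i(\varphi_\nu)-X_i(\varphi_{\nu-1})$ is an $n2^{-\nu}$-sum. By (3), the total contribution of depths $0,\dots,R$ is at most
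$$2\sqrt{\mu n}\sum_{\nu\ge0}(\nu+4)2^{-\nu/2}\le44\sqrt{\mu n}.$$

Finally, $\varphi$ and $\varphi_R$ agree outside some union $U$ of $\mu$ intervals of depth $R$, each of length $b$. Therefore
$$|X_i(\varphi)-X_i(\varphi_R)|\le\sum_{t\in U}(\xi_t+1/b)=2\mu+\sum_{t\in U}(\xi_t-1/b).$$
There are $\binom n\mu\le e^{\mu(R+2)}$ choices of $U$. By (3) with $\nu=R$, this remainder contributes at most $2\mu+8\sqrt{\mu n}\le10\sqrt{\mu n}$. ∎

**Theorem 11.** *For every instance of Prob. 5 and every $0<\varepsilon\le1/2$, Alg. 2 runs in deterministic time*
$$(|\Sigma|+2)^{O(m(m+\log N)/\varepsilon^2)}\;|I|^{O(1)}.$$
*It returns a value with $|\hat V-V|\le\varepsilon T/2$ and a randomized finite-memory strategy with*
$$\mathbb E\,J\le V+\varepsilon T$$
*against every environment, including one that observes all past coins. If all rules are hereditary, the same holds with the level of unsafety in place of the edit level.*

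*Proof.* The case $T\le W$ is exact, so let $T>W$. Fix arbitrary strategies for both players, which may depend on past coins.

Number the phases of each rule consistently with $\preceq$. A chain on the full list then restricts to a non-decreasing map on the blocks of each scale. Apply Lem. 10 at scale $h$, with $u_{i,q,t}$ equal to $1/m$ times the cost $\delta$ of the $t$-th block in phase $q$ of rule $i$. Set $u_{i,q,t}=0$ for unused phase numbers. Call the resulting vector $Y^h$.

Let $G_i$ be the chain cost of the full list for rule $i$. Replace the weight of each block of scale $h$ by $b_h$ if it is selected, and by zero otherwise. This changes the cost of every chain, and hence their minimum, by at most $\sum_hmb_hY_i^h$.

Let $\Xi_h$ be the number of selected blocks of scale $h$. Each one discarded for lack of capacity changes the chain cost by at most $mb_h$. Thus
$$|G_i-\hat d_i|\le\sum_hmb_h\big(Y_i^h+(\Xi_h-n_h)^+\big).$$
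The mean and variance of $\Xi_h$ are at most $n_h$, so $\mathbb E(\Xi_h-n_h)^+\le\sqrt{n_h}$. By Lem. 10 and (2),
$$\|G-\hat d\|\le110\,T'\sum_h2^{-h}\sqrt{\mu/n_h}\le110\,T'2^{-H}\sum_{h\ge0}2^{-h/4}\le692\,T'2^{-H}.$$
Adding Lem. 9 and using the Lipschitz property of $\Phi$, we obtain
$$\mathbb E\,\big|\Phi(\Lambda)-\Phi(\hat\Lambda)\big|\le\|d-\hat d\|\le695\,T'2^{-H}\le\varepsilon T/2.\tag{4}$$

Now consider the finite game tree that includes the coins. With cost $\hat J$, its value is $\hat V$. With cost $J$, its value is $V$, since backward induction shows that no node value depends on the coins. Inequality (4) holds for every pair of strategies in this tree. Hence $|\hat V-V|\le\varepsilon T/2$, and a strategy that is optimal for $\hat J$ guarantees
$$\mathbb EJ\le\hat V+\varepsilon T/2\le V+\varepsilon T.$$

A monitor content can be written as a string of length $O(W)$ over $\Sigma$, the blank and a separator. The game thus has $T|S|(|\Sigma|+2)^{O(W)}$ positions. Each terminal cost requires $k$ separate polynomial-time computations. Exact backward induction on an acyclic game takes time polynomial in the size of the game. The running time follows from (1), and the last assertion follows from Lem. 4. ∎

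For deterministic structures, the strategy produces a single near-optimal plan. Strict priorities can be enforced up to a tolerance.

**Corollary 12.** *Fix $m$, $N$ and $0<\varepsilon\le1/2$. On reachability instances, each of the following can be found in polynomial time, with failure probability at most $2^{-|I|}$.*

1. *Given budgets $\beta_j$ that some feasible trace meets, a feasible trace $r$ with $\Lambda_j(r)\le\beta_j+\varepsilon T$ for all $j$.*
2. *A feasible trace $r$ such that, for every $j$, each feasible $r'$ that is no worse than $r$ in classes $1,\dots,j-1$ satisfies $\Lambda_j(r)\le\Lambda_j(r')+3\varepsilon T$.*
3. *A feasible trace that minimizes duration plus $\Lambda_1$ within a factor $1+\varepsilon$.*

*Proof.* Run Alg. 2 with accuracy $\varepsilon'/2$. Every trace has $J\ge V$, so by Markov's inequality a simulated trace has $J\le V+\varepsilon'T$ with probability at least $1/2$. Simulate $|I|$ times, evaluate $J$ exactly, and keep the best trace.

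For (1), use no transition costs, $\Phi(x)=\max_j(x_j-\beta_j)$ and $\varepsilon'=\varepsilon$.

For (2), use instead $\Phi(x)=\frac12\sum_j\varepsilon^{j-1}x_j$ and $\varepsilon'=\varepsilon^N/2$. Since all class violations lie in $[0,T]$, any $r'$ as in the statement satisfies
$$\varepsilon^{j-1}\big(\Lambda_j(r)-\Lambda_j(r')\big)\le\varepsilon^NT+\sum_{p>j}\varepsilon^{p-1}T\le3\varepsilon^jT.$$

For (3), let the transition costs count duration, take $\Phi(x)=x_1$ and $\varepsilon'=\varepsilon$, and try every horizon up to $T$. One of these horizons equals the duration of an optimal trace, which is at most the optimal cost. ∎

Duration is the level of unsafety of the rule that accepts only the empty word. It can therefore be the last class in (2), as it is the last objective in [1].

**Remark 13.** The weighted automaton of [1, Def. 10] charges for each transition absent from the rule and allows such a transition to lead to any state. Although [1, Lem. 11] identifies this measure with $\lambda$, the two differ. For $\mathtt a^*\cup\mathtt b^*$ and the word $\mathtt a^D\mathtt b^D$, they equal $1$ and $D$ respectively; compare [4, Remark 1].

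Thm. 11 also holds for this measure, for all rules. Use a single phase, and let $e(y)$ be the least number of absent transitions on a path that reads $y$ with free endpoints. Two paths can be joined by altering one transition. Hence $0\le e(y'y'')-e(y')-e(y'')\le1$, and the measure lies between $G=\sum_te(z_t)$ and $G+B_H+1$. This gives both conclusions of Lem. 9, and the rest of the proof is unchanged. Automata that read pairs of consecutive labels, as in [1], are covered by taking the transitions of $\mathcal K$ as states.

### B. Classification and Lower Bounds

We use two standard statements about 3-CNF formulas with $M$ clauses. Call a formula *$\eta$-unsatisfiable* if every assignment falsifies at least $\eta M$ clauses.

- The PCP theorem [21] states that, for some $\eta>0$, it is NP-hard to distinguish satisfiable from $\eta$-unsatisfiable formulas.
- Gap-ETH [16], [17] is the hypothesis that, for some $\eta,\kappa>0$, this distinction cannot be made in time $O(2^{\kappa M})$.

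By the linear-size gap-preserving reductions of [19], [20], we may assume that every clause has exactly three distinct variables and every variable occurs in exactly five clauses.

**Theorem 14.** *For every template $L$, exactly one of the following cases applies.*

1. *$L$ is an invariant. Then $\mathrm{MV}(L)$ can be solved exactly in polynomial time.*
2. *$L$ is hereditary and not an invariant. Then $\mathrm{MV}(L)$ is NP-hard, and its optimum can be estimated within $\varepsilon T$ in time $|I|^{O(1/\varepsilon^2)}$. Under Gap-ETH, there is $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon$, this cannot be done in time $O(|I|^{\gamma/\varepsilon^2})$.*
3. *$L$ is not hereditary. Then, for some $\varepsilon>0$, estimating the optimum within $\varepsilon T$ is NP-hard.*

*All constants may depend on $L$.*

We first show that every template in the second case can compare two counts. Write $|z|_x$ for the number of occurrences of the letter $x$ in $z$.

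**Lemma 15.** *Let the template $L$ be hereditary and not an invariant. There are distinct letters $\mathtt a,\mathtt b$ and, for every $n\ge1$, explicit words $\alpha,\alpha'$ of length $O(n)$ such that*
$$\lambda(\alpha z\alpha',L)=n+\min\{|z|_{\mathtt a},|z|_{\mathtt b}\}\qquad\text{for all }z\in\{\mathtt a,\mathtt b\}^n.$$

*Proof.* Let $\Gamma$ be the set of letters that belong to $L$. Then $L\subsetneq\Gamma^*$. A shortest word of $\Gamma^*\setminus L$ has length at least two, so we can write it as $u\mathtt{ab}$. By minimality, $u\mathtt a$ and $u\mathtt b$ belong to $L$. By stutter invariance, $\mathtt a\ne\mathtt b$.

Let $L'=\{y\in\{\mathtt a,\mathtt b\}^*:uy\in L\}$. Stutter invariance and heredity give
$$\mathtt a^*\cup\mathtt b^*\subseteq L'\subseteq\mathtt b^*\mathtt a^*.$$

Put $y=\mathtt a^nz\mathtt b^n$. A subsequence of $y$ in $\mathtt b^*\mathtt a^*$ keeps only $\mathtt b$'s before some cut and only $\mathtt a$'s after it. If the cut lies within $\mathtt a^nz$, the prefix has at least as many $\mathtt a$'s as $\mathtt b$'s, so the subsequence has length at most $|y|_{\mathtt a}$. Otherwise, it has length at most $|y|_{\mathtt b}$. Both lengths are attained in $L'$. Hence
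$$\lambda(y,L')=n+\min\{|z|_{\mathtt a},|z|_{\mathtt b}\}<2n.$$

Let $\tilde u$ be $u$ with every letter repeated $2n$ times. Erasing fewer than $2n$ letters from $\tilde uy$ leaves a stuttered copy of $u$ followed by a subsequence $y'$ of $y$. The result is in $L$ exactly when $y'\in L'$. Thus $\lambda(\tilde uy,L)=\lambda(y,L')$, and we take $\alpha=\tilde u\mathtt a^n$ and $\alpha'=\mathtt b^n$. ∎

*Proof of Thm. 14.* In case (1), the level of unsafety counts forbidden letters. The objective is a sum of state costs and is minimized by dynamic programming.

All reductions below use *layered* structures. A trace picks one state freely from each of $T$ successive layers, and the last layer is the goal. Every state has its own label, so we may prescribe the letter that each rule reads there. A fixed prefix or suffix is produced by layers with a single state.

**Case (2), upper bound.** Each language $\pi_i^{-1}(L)$ is hereditary and has an automaton with as many states as one for $L$. Apply Thm. 11 with $N=1$.

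**Case (2), exact hardness.** We reduce from Max-Cut on a graph with an even number $n$ of vertices. Between $\alpha$ and $\alpha'$, place one layer for each vertex, with one state for each side of the cut.

There is one rule per edge. At one endpoint, it reads $\mathtt a$ or $\mathtt b$ according to the side chosen. At the other endpoint, it uses the opposite convention. It reads $\mathtt a$ on half of the remaining vertex layers and $\mathtt b$ on the other half. By Lem. 15, its level is $3n/2-1$ if the edge is cut, and $3n/2$ otherwise.

**Case (2), the exponent.** Fix an integer $t$ and take a formula with $M$ clauses. We may assume that $5t$ divides $M$. Indeed, we can add fewer than $t$ groups of five identical clauses on three fresh variables, which for large $M$ only changes $\eta$ and $\kappa$ by absolute constant factors.

Split the clauses into $t$ equal groups, and do the same for the variables. The $3M$ occurrences of variables in clauses form a bipartite multigraph on these groups, regular of degree $3M/t$. By König's theorem, its edges split into $3M/t$ perfect matchings.

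Use Lem. 15 with $n=2t$, placing one layer for each group between $\alpha$ and $\alpha'$. A state of a variable layer is an assignment to its variables. A state of a clause layer chooses a satisfying assignment separately for each of its clauses. Every layer has at most $7^{M/t}$ states, and $T\le Ct$ for a constant $C$ depending on $L$.

A trace gives each occurrence $o$ two values in $\{\pm1\}$: a value $x_o$ from its clause layer and a value $y_o$ from its variable layer. Call $o$ *consistent* if $x_o=y_o$. If the formula is satisfiable, some trace makes all occurrences consistent. If it is $\eta$-unsatisfiable, every trace has at least $\eta M$ inconsistent occurrences.

Create a rule for every matching $\mathcal M$ in the decomposition and every sign vector $g\in\{\pm1\}^{\mathcal M}$. For each $o\in\mathcal M$, this rule reads $g_ox_o$ in the clause layer of $o$ and $g_oy_o$ in its variable layer. Here $+1$ stands for $\mathtt a$ and $-1$ for $\mathtt b$. The two signs of an inconsistent occurrence cancel, so by Lem. 15 the level is
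$$3t-\Big|\sum_{o\in\mathcal M\text{ consistent}}g_ox_o\Big|.$$

If $\mathcal M$ has $p$ consistent occurrences, the average of this level over $g$ is $3t-\rho(p)$, where $\rho(p)$ is the expected absolute value of a sum of $p$ independent uniform signs. Stirling's formula gives $\rho(p)=\sqrt{2p/\pi}+O(1)$.

For a satisfiable formula, the optimum is therefore at most
$$3t-\sqrt{2t/\pi}+O(1).$$
For an $\eta$-unsatisfiable formula, the average of $p$ over the matchings is at most $(1-\eta/3)t$ on every trace. By concavity of the square root, the optimum is then at least
$$3t-\sqrt{2(1-\eta/3)t/\pi}-O(1).$$
For large $t$, the gap is at least $\eta\sqrt t/10$.

Given a sufficiently small $\varepsilon$, take $t=\lfloor(\eta/(21C\varepsilon))^2\rfloor$. The gap exceeds $2\varepsilon T$, so an estimate within $\varepsilon T$ distinguishes the two kinds of formula. There are $2^t\cdot3M/t$ rules, and for fixed $t$ the instance can be constructed in time $O(2^{6M/t})$.

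An algorithm with running time $O(|I|^{\gamma/\varepsilon^2})$ would thus make the distinction in time
$$O\big(2^{6M/t}+2^{6\gamma M/(t\varepsilon^2)}\big).$$
The quantity $t\varepsilon^2$ is bounded below independently of small $\varepsilon$. For small $\gamma$ and $\varepsilon$, this contradicts Gap-ETH.

**Case (3).** There are words $u,v$ and a letter $\mathtt a$ with $u\mathtt av\in L$ and $uv\notin L$. The word $uv$ is non-empty. Let $\mathtt x$ be the last letter of $u$, or the first letter of $v$ if $u$ is empty.

Take a formula with $n$ variables from the PCP theorem, and let $D=\lceil3n/\eta\rceil$. Obtain $\tilde u,\tilde v$ from $u,v$ by repeating every letter $D$ times. Between $\tilde u$ and $\tilde v$, place one layer per variable, with one state for each truth value.

There is one rule per clause. In the variable layers, it reads $\mathtt a$ at states that make one of its literals true, and $\mathtt x$ elsewhere. If the clause is satisfied, erasing all of these letters except one $\mathtt a$ leaves $\tilde u\mathtt a\tilde v\in L$. The level is then at most $n$.

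Otherwise, the rule reads $\tilde u\mathtt x^n\tilde v$. Erasing fewer than $D$ letters leaves a stuttered copy of $uv$, so the level is at least $D$.

The optimum is therefore at most $n$ for satisfiable formulas, and at least $\eta D\ge3n$ for $\eta$-unsatisfiable ones. Since $T=n+|uv|D=O(n)$, the gap is a constant fraction of $T$. ∎

When every rule forms its own class, $N=k$ and Thm. 11 gives quasi-polynomial time for fixed $m$ and $\varepsilon$. Under Gap-ETH, this is unavoidable.

**Theorem 16.** *Under Gap-ETH, there are $\varepsilon,\gamma>0$ such that $\min_r\max_{i\le k}d_i(r)$ cannot be estimated within $\varepsilon T$ in time $|I|^{O(1)+\gamma\log k}$. This holds even for deterministic structures and invariant rules.*

*Proof.* Use the group layers and matchings above with $t=\Theta(\log M)$ and no prefix or suffix, so that $T=2t$. Rule $(\mathcal M,g)$ now reads $g_ox_o$ and $-g_oy_o$, and it forbids the letter $\mathtt b$. Its level is
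$$t-\sum_{o\in\mathcal M\text{ inconsistent}}g_ox_o.$$
The maximum over $g$ is $t$ plus the number of inconsistent occurrences in $\mathcal M$. The optimum is thus $t$ for satisfiable formulas and at least $t+\eta t/3$ for $\eta$-unsatisfiable ones. Accuracy $\varepsilon=\eta/13$ separates these values.

Since $|I|=2^{O(M/t)}$ and $\log k=O(t)$, the stated running time is $2^{O(\gamma M)+o(M)}$. This contradicts Gap-ETH for small $\gamma$. ∎

## VI. Examples

Ordinary rules of the road fall into all three cases of Thm. 14.

*(i) Sidewalk.* "Stay off the sidewalk" is an invariant. The total weighted violation of any number of such rules is a state cost.

*(ii) Limited lane changes.* Over the alphabet $\{\text{right},\text{left}\}$, "change lanes at most twice" is hereditary and not an invariant. The same is true of "do not re-enter a zone after leaving it". These rules need memory, but their average level of unsafety can be approximated in time polynomial in their number.

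*(iii) Signaling.* "Signal before leaving the right lane" accepts the sequence right, signal, left, and rejects the sequence right, left. It is not hereditary, so many instances of it make the level of unsafety hard to approximate. The reason is that one missed signal can force the erasure of a long part of the trace. The edit level charges one insertion for the same event, and Thm. 11 applies to it.

The size of the monitor depends on the number of distinct labels rather than the number of sampled states. For example, if the labels record membership in $O(k)$ planar polygons with boundedly many sides each, then $|\Sigma|=O(k^2)$. For fixed $N$, the monitor has $k^{O(m^2/\varepsilon^2)}$ states, compared with up to $m^k$ for the product automaton.

## VII. Conclusions

For rules of bounded size in a fixed number of classes, an additive error of $\varepsilon T$ removes the exponential dependence on the number of rules, even in stochastic and adversarial environments. This holds for all finite-state rules under the edit level. Under the level of unsafety, it holds for exactly the hereditary stutter-invariant templates, unless $\mathrm P=\mathrm{NP}$.

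The results concern a given finite structure and make no claim about the convergence of a sampled structure to a continuous system. The guarantee does not distinguish violations smaller than $\varepsilon T$ from none, so constraints that must hold exactly belong in the structure. Our constants are large, and the algorithm has not been implemented. The optimal dependence of the exponent on $m$ remains open.

## References

[1] L. I. Reyes Castro, P. Chaudhari, J. Tůmová, S. Karaman, E. Frazzoli, and D. Rus. Incremental sampling-based algorithm for minimum-violation motion planning. *IEEE CDC*, 2013. arXiv:1305.1102.

[2] J. Tůmová, G. C. Hall, S. Karaman, E. Frazzoli, and D. Rus. Least-violating control strategy synthesis with safety rules. *HSCC*, 2013.

[3] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[4] T. Wongpiromsarn, K. Slutsky, E. Frazzoli, and U. Topcu. Minimum-violation planning for autonomous systems: Theoretical and practical considerations. *ACC*, 2021. arXiv:2009.11954.

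[5] P. Halder, L. Kiltz, H. Homburger, J. Reuter, and M. Althoff. Lexicographic minimum-violation motion planning using signal temporal logic. arXiv:2604.20428, 2026.

[6] O. Muhammetkulyyev, O. Salzman, and T. Wongpiromsarn. Approximate multi-objective search under rulebooks. arXiv:2608.04398, 2026.

[7] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian. Multi-objective kinodynamic motion planning with asymptotic Pareto optimality. arXiv:2607.15508, 2026.

[8] N. Alon, M. Krivelevich, I. Newman, and M. Szegedy. Regular languages are testable with a constant number of queries. *SIAM J. Comput.*, 30(6), 2001.

[9] M. Benedikt, G. Puppis, and C. Riveros. The per-character cost of repairing word languages. *Theoret. Comput. Sci.*, 539, 2014.

[10] E. Fischer, F. Magniez, and M. de Rougemont. Approximate satisfiability and equivalence. *SIAM J. Comput.*, 39(6), 2010.

[11] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 58(1), 1999.

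[12] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020. arXiv:1906.11327.

[13] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56(3), 2008.

[15] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[16] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017. arXiv:1607.02986.

[17] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[18] R. A. Wagner. Order-n correction for regular languages. *Commun. ACM*, 17(5), 1974.

[19] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

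[20] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.
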